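# GENIUS without Additivity: Mendelian Randomization with Genetic Contrasts Orthogonal to the Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** MR GENIUS identifies an average causal effect with an invalid genetic instrument. It assumes that the instrument is independent of the unmeasured confounders and that five orthogonality conditions hold. These conditions can fail when the exposure is merely measured on a nonlinear scale. We replace the centered genotype in the GENIUS formula by a genetic contrast that has mean zero given the exposure, or given both traits. The resulting formula remains valid under the original assumptions. It is also valid in a nonparametric model in which the genotype shifts the confounders, interacts with them in both equations, and modifies a heterogeneous exposure effect. This model includes traits with unknown nonlinear scales and a heritable confounder. We give a necessary and sufficient condition for identification in the model, which can hold without heteroscedasticity. We also identify the direct effect of the genotype under nonlinear exposure effects and give an asymptotically normal estimator.

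**Keywords:** completeness, exclusion restriction, gene–confounder interaction, heteroscedasticity, instrumental variable.

## 1. Introduction

Mendelian randomization (MR) treats inherited variation as an instrumental variable (IV) for a confounded exposure. A conventional analysis asks three things of the genotype:

- **(a)** it predicts the exposure;
- **(b)** it is unrelated to the unmeasured confounders;
- **(c)** it acts on the outcome only through the exposure.

Pleiotropy casts doubt on (b) and (c). Three lines of work address this problem; see Kang et al. (2024) for a review.

The first restricts the pattern of invalidity across variants. It assumes that a majority or a plurality of them are valid (Kang et al., 2016; Guo et al., 2018), or that direct effects are unrelated to instrument strength (Bowden et al., 2015).

The second uses heteroscedasticity of the exposure (Lewbel, 2012). Tchetgen Tchetgen, Sun and Walter (2021), henceforth TSW, developed this idea into MR GENIUS. Their main result identifies the average effect of a binary exposure under (b) and five orthogonality conditions. Sun et al. (2022) added covariates and machine learning, Ye et al. (2024) treated many weak instruments, and Zou et al. (2026) turned to causal discovery. The first two of these extensions keep the restrictions on gene–confounder interaction. TSW relax (b) only for a constant effect, and Sun et al. (2022, Remark 1 of the arXiv version) note that this relaxation does not readily carry over to heterogeneous effects. Related results assume a multiplicative model for a binary exposure (Liu et al., 2026), or a linear system in which only one component changes between groups (Kivva et al., 2025).

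The third learns the direct effect from a subgroup or a region where the instrument does not move the exposure (van Kippersluis and Rietveld, 2018; Spiller et al., 2019; D'Haultfœuille et al., 2024).

The interaction restrictions are the weak point of the second line. A nonlinear measurement scale can by itself make the variance of a trait depend on genotype (Young et al., 2018), and the same nonlinearity makes genotype and confounder interact. In this paper we show that a different weight in the GENIUS formula removes the resulting bias, without knowledge of the scale or of the form of the interaction. The weight compares two mixtures of genotypes that have the same trait distribution.

Two ideas are borrowed. Comparing groups between which the instrument is irrelevant comes from the third line above. Using completeness to pass from an observed variable to a latent one comes from the literature on proxies (Miao et al., 2018). To our knowledge, the identification results that follow are new. Their cost is a relevance condition that needs richer genetic variation than MR GENIUS does, and we prove that this cost is unavoidable in our model.

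Section 2 fixes notation and recalls the result of TSW. Section 3 contains the main results. Section 4 treats discrete genotypes and nonlinear effects. Section 5 works out two examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Notation and definitions

We observe independent copies of $(A,G,Y)$, where $A$ is the exposure, $Y$ the outcome and $G$ the genotype, possibly multivariate. The confounder $U$ is unobserved, and $(G,U)$ suffices to adjust for confounding. We call a joint law of $(Y,A,G,U)$ a *structure*. All variables take values in standard Borel spaces. We assume that $A$, $Y$ and the terms of the outcome models below have finite eighth moments, and we write $\|\cdot\|$ for the $L^2$ norm. Put

$$p=E(A\mid G),\quad m=E(Y\mid G),\quad v=\operatorname{var}(A\mid G),\quad c=\operatorname{cov}(A,Y\mid G),$$

and let $R_A=A-p$ and $R_Y=Y-m$.

In the numbering of TSW, a valid IV satisfies relevance (Assumption 1), independence $G\perp U$ (Assumption 2) and exclusion (Assumption 3). They replace exclusion by the following.

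**Assumption 4.** The regressions are

$$E(Y\mid A,G,U)=\beta_a(U)A+\beta_g(U,G)+\beta_u(U),\qquad E(A\mid G,U)=\alpha_g(U,G)+\alpha_u(U),$$

with $\beta_g(U,0)=\alpha_g(U,0)=0$. Given $G$, each of the pairs $(\beta_g,\alpha_g)$, $(\beta_g,\alpha_u)$, $(\beta_a,\alpha_g)$, $(\beta_a,\alpha_u)$ and $(\alpha_g,\beta_u)$ is uncorrelated.

The target is the average effect $\beta=E(\beta_a)$. Define the bias function $b=c-\beta v$. For a weight $\omega=\omega(G)$, define

$$\mu(\omega)=\frac{E(\omega R_AY)}{E(\omega R_AA)}=\beta+\frac{E(\omega b)}{E(\omega v)}.\tag{2.1}$$

Suppose that Assumptions 2 and 4 hold and that $A$ is binary or $\beta_a$ is constant. Then $\operatorname{cov}(A,\beta_aA\mid G)=\beta v$, and so $b=\operatorname{cov}(\alpha_u,\beta_u)$ is constant. This gives Lemma 3.1 of TSW: $\beta=\mu\{G-E(G)\}$ whenever $\operatorname{cov}(G,v)\ne0$. The hypotheses of their Lemma 3.2, which relaxes independence, also make $b$ constant.

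Let $O$ denote a constant, the exposure $A$, or the pair $(A,Y)$. The space of *null contrasts* for $O$ is

$$\mathcal N=\{\omega\in L^2(G):E(\omega\mid O)=0\}.$$

The positive and negative parts of a nonzero null contrast define two mixtures of genotypes under which $O$ has the same law.

Let $\mathcal F$ be the collection of events $B\in\sigma(G)$ such that $\omega1_B\in\mathcal N$ for all $\omega\in\mathcal N$. Since $\mathcal N$ is a closed linear space, $\mathcal F$ is closed under complements, finite intersections and increasing unions. It is therefore a $\sigma$-field. By separability of $L^2(G)$, it is generated up to null sets by a function $F$ of $G$. By construction,

$$E(\omega\mid O,F)=0\qquad\text{for all }\omega\in\mathcal N.\tag{2.2}$$

Both $\mathcal N$ and $\mathcal F$ are determined by the observed law. When $O$ is constant, $\mathcal N$ consists of all mean-zero weights and $F$ is constant.

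## 3. Identification and estimation under gene–confounder interaction

**Assumption 5.** There is an unknown function $S$ of $G$ such that

- **(5a)** $U\perp G\mid S$;
- **(5b)** $E(Y\mid A,G,U)=\beta_a(U,S)A+\beta_g(U,G)+\beta_u(U,S)$;
- **(5c)** $E(\beta_g\mid A,G)=E(\beta_g\mid G)$;
- **(5d)** $\operatorname{cov}(\beta_a,A\mid G)$ is a function of $S$.

**Assumption 6.** Every $\omega\in\mathcal N$ satisfies $E(\omega\mid A,U,S)=0$ and $E(\omega\mid O,S)=0$.

We think of $S$ as a pleiotropic score. It may change the law of $U$, interact with $U$ in any way, and modify the exposure effect. The term $\beta_g$ allows a further direct effect of the kind considered by TSW.

When $S$ is constant, (5d) follows from the orthogonality of $\beta_a$ and $\alpha_g$. A condition of this type is used to identify an average effect even with a valid IV (Wang and Tchetgen Tchetgen, 2018). When $S=G$ and $\beta_g=0$, Assumption 5 says only that the outcome regression is linear in $A$.

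The substantive requirement is thus that the same $S$ satisfy Assumption 6, which rules out exact cancellation. Two mixtures of genotypes that agree on the law of $O$ must also agree on the laws of $(A,U,S)$ and $(O,S)$. Section 3.1 derives this from primitive conditions.

Write $\tau(S)=E(\beta_a\mid S)$, so that $\beta=E\{\tau(S)\}$.

**Theorem 3.1.** *Suppose that either (i) $b$ is constant, or (ii) Assumptions 5 and 6 hold. If $\omega\in\mathcal N$ and $E(\omega v\mid F)\neq0$ almost surely, then*

$$\beta=E\left\{\frac{E(\omega R_AY\mid F)}{E(\omega R_AA\mid F)}\right\}.\tag{3.1}$$

*In case (i), and in case (ii) with $\tau(S)$ constant, $\beta=\mu(\omega)$ for every $\omega\in\mathcal N$ with $E(\omega v)\ne0$.*

The proof is in Appendix A.1. Taking $O$ constant and $\omega=G-E(G)$ recovers Lemmas 3.1 and 3.2 of TSW. For $O=A$ or $O=(A,Y)$, one formula is valid on the union of their model and ours, and the analyst need not know which holds. Section 5 shows that the union is strictly larger than their model. The exposure may be discrete or continuous, and neither $S$ nor $U$ has to be specified.

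There is a canonical weight, the projection $\omega^*$ of $v$ onto $\mathcal N$. For $B\in\mathcal F$ and $\omega\in\mathcal N$ we have $E(\omega1_Bv)=E(\omega1_B\omega^*)$. Hence $E(\omega v\mid F)=E(\omega\omega^*\mid F)$, and $\omega^*$ satisfies the relevance condition of the theorem whenever any null contrast does.

### 3.1 Latent mediators, unknown scales and heritable confounders

Assumption 6 holds if the genotype acts through a latent variable about which the traits are sufficiently informative.

**Lemma 3.2.** *Suppose that $G\perp(O,A,U,S)\mid X$ for some random element $X$. Suppose also that $E\{k(X)\mid O\}=0$ implies $k(X)=0$ for square-integrable $k(X)$. Then every $\omega\in\mathcal N$ satisfies $E(\omega\mid X)=0$, and Assumption 6 holds.*

The lemma imposes no functional form on the way $X$ and $U$ combine. We next verify its hypotheses, together with relevance, in an explicit nonparametric model.

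Let $L$ and $S$ be real genetic scores and $Z$ a binary variant, all unknown functions of $G$. Let $G$, $\eta$, $(V,W)$ and $\varepsilon$ be mutually independent, with $E(\varepsilon)=0$, and set

$$H=S+W,\qquad A=T_a(L+Z\eta+V,\;H),\qquad Y=\beta_a(H)A+T_y(H)+\varepsilon.\tag{3.2}$$

The term $Z\eta$ is the latent heterogeneity of genetic effects with which TSW motivate heteroscedasticity. The variable $H$ is a heritable confounder, and $V$ and $W$ may be dependent. The Borel functions $T_a$, $T_y$ and $\beta_a$ are unknown.

**Theorem 3.3.** *In model (3.2), let $T_a$ be strictly increasing in its first argument, and let the map*

$$(x,h)\mapsto\{T_a(x,h),\ \beta_a(h)T_a(x,h)+T_y(h)\}$$

*be one-to-one. Let the characteristic functions of $(V,W)$ and of $\varepsilon$ be nonzero on dense sets. Take $O=(A,Y)$ and $U=(V,H)$.*

1. *Assumption 6 holds. Assumption 5 holds if $\beta_a$ is constant or if $T_a(x,h)=x+t(h)$ on the support.*
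2. *Let $\eta$ be nondegenerate. Suppose that, for some pair $(L^\circ,S^\circ)$ independent of $\eta$, the laws of $(L^\circ,S^\circ,1)$ and $(L^\circ+\eta,S^\circ,0)$ have square-integrable densities $\omega_1$ and $\omega_0$ relative to the law of $(L,S,Z)$. Then $\omega=\omega_1-\omega_0$ is a null contrast with $E(\omega v)>0$. If $\omega_0+\omega_1>0$ almost surely, then $E(\omega v\mid F)>0$ almost surely.*
3. *Suppose instead that $A=T_a(L+Z\eta+V)$ with $T_a$ strictly increasing, that $G$, $\eta$ and $(U,V)$ are mutually independent, and that the characteristic function of $V$ is nonzero on a dense set. Then Assumption 6 and part 2 hold with $O=A$ and $S$ constant, whatever the outcome model.*

Lemma 3.2 and Theorem 3.3 are proved in Appendix A.2.

The condition in part 2 is an overlap condition on the scores. For example, let $(L,S)$ given $Z$ be nondegenerate normal, and let $\eta$ be normal with $0<\operatorname{var}(\eta)<2\operatorname{var}(L\mid S,Z=0)$. The condition then holds with $\omega_0+\omega_1>0$, on taking $(L^\circ,S^\circ)$ normal with a small covariance matrix. The proof also shows that in this example $F$ and $S$ generate the same $\sigma$-field, so the level sets of the unknown pleiotropic score are identified.

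In particular, a constant effect is identified for arbitrary increasing scales $T_a$ and $T_y$. The dependence of $T_a$ on the heritable confounder is unrestricted, and every variant may contribute to $S$.

### 3.2 The exact relevance condition

Theorem 3.1 uses only the conditional variance of the exposure. To use its whole distribution, define

$$D_\omega=E(\omega R_A\mid A,F),$$

and consider the following condition on the observed law:

$$E(|D_\omega|\mid F)>0\ \text{ almost surely, for some }\omega\in\mathcal N.\tag{3.3}$$

Call a structure *regular* if $A$ is bounded and, for some $\delta>0$,

$$P(A\in\cdot\mid G,U)\ge\delta\,P(A\in\cdot\mid G),\qquad E\{|Y-E(Y\mid A,G,U)|\mid A,G,U\}\ge\delta .$$

These inequalities say that the exposure has overlap and that the outcome has residual noise.

**Theorem 3.4.** *Let $O$ be $A$ or $(A,Y)$, and suppose that Assumptions 5 and 6 hold.*

1. *If $\omega$ satisfies (3.3), then*
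$$\beta=E\left[\frac{E\{\omega\operatorname{sign}(D_\omega)R_Y\mid F\}}{E(|D_\omega|\mid F)}\right].$$
2. *If (3.3) fails and the structure is regular, then $\beta$ is not identified. Every value in an interval around $\beta$ is the average effect of a structure that satisfies Assumptions 5 and 6 and has the same observed law.*

*In the submodel with $\tau(S)$ constant, both statements hold with (3.3) replaced by the condition that $E|D_\omega|>0$ for some $\omega\in\mathcal N$. The ratio in part 1 is then a ratio of unconditional expectations.*

The proof is in Appendix A.3. Part 2 applies at every regular structure, so no other argument can identify $\beta$ there under a weaker relevance condition.

### 3.3 Estimation

We now take $b$ or $\tau(S)$ to be constant. Choose functions $k_1=1,k_2,\ldots$ of $O$ whose span is dense in $L^2(O)$. Let $\Pi_J$ be the projection onto the span of $E(k_j\mid G)$, $j\le J$, and let $\omega_J=v-\Pi_Jv$.

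Then $\mu(\omega_J)$ is the coefficient of $v$ in the regression of $c$ on $v$ and these $J$ controls. The case $J=1$ is MR GENIUS with weight $v-E(v)$.

**Lemma 3.5.** *Under the hypotheses of the last statement of Theorem 3.1, if $\omega^*\ne0$, then*

$$|\mu(\omega_J)-\beta|\le\frac{\|\omega_J-\omega^*\|\,\|b-\Pi_Jb\|}{\|\omega^*\|^2},$$

*and both factors in the numerator tend to zero as $J\to\infty$.*

For inference, suppose that $b=E\{k(O)\mid G\}$ for some $k$ in a linear space $\mathcal K\subset L^2(O)$. With $\mathcal K=L^2(O)$, this follows from the hypotheses of Lemma 3.5 when $G$ or $O$ takes finitely many values. In general it is a further regularity condition. It gives

$$E\{R_AR_Y-\beta R_A^2-k(O)\mid G\}=0,$$

which is a conditional moment model of the type studied by Ai and Chen (2003). Following Chernozhukov et al. (2018), split the sample into two halves and evaluate each half with nuisance estimates fitted on the other. Set

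$$\widehat\beta=\frac{\mathbb P_n[\widehat\omega\{\widehat R_A\widehat R_Y-\widehat k(O)\}]}{\mathbb P_n(\widehat\omega\widehat R_A^2)},\qquad \widehat R_A=A-\widehat p,\quad\widehat R_Y=Y-\widehat m,\quad\widehat k\in\mathcal K,$$

where $\mathbb P_n$ is the sample mean.

**Lemma 3.6.** *Suppose that $b=E(k\mid G)$ with $k\in\mathcal K$, that $\omega$ is orthogonal to $\mathcal K$, and that $E(\omega v)\ne0$. Let $\omega,p,m$ and their estimates be uniformly bounded, and let $\widehat\omega,\widehat k,\widehat p,\widehat m$ be consistent in $L^2$. If*

$$\|\widehat p-p\|\,(\|\widehat p-p\|+\|\widehat m-m\|)+\|\widehat\omega-\omega\|\,\|E(\widehat k-k\mid G)\|=o_p(n^{-1/2}),$$

*then $\sqrt n(\widehat\beta-\beta)$ converges in law to $N[0,E(\psi^2)/\{E(\omega v)\}^2]$, where $\psi=\omega\{R_A(R_Y-\beta R_A)-k(O)\}$.*

The proofs are in Appendices A.4 and B.

## 4. Generalizations

### 4.1 Discrete genotypes and homoscedastic exposures

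Let $G$ take finitely many values, each with positive probability, and let $P_g$ be the law of $O$ given $G=g$. In the language of matroids (Oxley, 2011), a *circuit* is a minimal set of genotypes whose laws $P_g$ are linearly dependent. Join two genotypes if they lie in a common circuit, and call the connected classes *components*.

**Lemma 4.1.** *The level sets of $F$ are the components. For $O=A$, condition (3.3) holds if and only if $E(A\mid G)$ is nonconstant on every component, and some $D_\omega$ is nonzero if and only if it is nonconstant on some component. The latter holds whenever $A$ takes $K$ values and $E(A\mid G)$ takes at least $K+1$.*

The proof is in Appendix A.5. Heteroscedasticity is therefore not necessary. For instance, four laws on $\{0,1,2\}$ with common variance $1/2$ and means $0.8$, $0.9$, $1$ and $1.1$ meet the last condition, although the MR GENIUS denominator is zero.

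For a binary exposure and three genotypes with distinct values $p_0,p_1,p_2$ of $p$, the null contrast for $O=A$ is unique up to scale. Theorem 3.1 then reads

$$\beta=-\sum_{g=0}^2\frac{\operatorname{cov}(A,Y\mid G=g)}{\prod_{j\ne g}(p_g-p_j)}.$$

Suppose here that $U\perp G$ and $P(A=1\mid G,U)=\alpha_u(U)+\alpha_1(U)\alpha_2(G)$, with $E(\alpha_1)\ne0$. A null contrast is then orthogonal to $1$ and $\alpha_2(G)$, so Assumption 6 holds with $S$ constant. Additive and multiplicative exposure models are thus covered by the same formula.

### 4.2 Nonlinear exposure effects

Replace (5b) by

$$E(Y\mid A,G,U)=f(A,U,S)+\beta_g(U,G),\tag{4.1}$$

with $f$ unrestricted, and drop (5d). Let $\gamma(G)=E(\beta_g\mid G)$.

**Lemma 4.2.** *Let $O=A$. Suppose that (5a), (5c), (4.1) and Assumption 6 hold and that $\gamma$ is bounded. A bounded function $\tilde\gamma$ satisfies*

$$E[\omega\{Y-\tilde\gamma(G)\}\mid A]=0\qquad\text{for all }\omega\in\mathcal N$$

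*if and only if $\tilde\gamma-\gamma$ is a function of $F$.*

The proof is in Appendix A.6. The variable $F$ is constant when there is a single component, and in the normal version of Theorem 3.3(3). In that case $S$ is constant, the direct effect is identified up to a constant, and

$$E\{Y-\tilde\gamma(G)\mid A,G\}=E\{f(A,U)\mid A,G\}+\text{constant}.$$

This is the regression that a valid IV would produce. Methods for valid instruments that use only this regression and the law of $(A,G)$ can then be applied to $Y-\tilde\gamma(G)$. An example is nonparametric IV regression (Newey and Powell, 2003).

## 5. Examples

### 5.1 Single IV

Let $G=0,1,2$ have probabilities $1/4,1/2,1/4$. A latent expression level equals $1/2$ when $G=0$ and $2$ when $G=2$. When $G=1$, it takes each of these values with probability $1/2$. Let $U$ be an independent unit exponential variable, let $A$ be the expression level times $U$, and let

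$$E(Y\mid A,G,U)=\beta A+\gamma(G)+\rho U,$$

with $\gamma$ arbitrary. This is an instance of Theorem 3.3(3). Direct calculation gives

$$p=(1/2,\ 5/4,\ 2),\qquad v=(1/4,\ 43/16,\ 4),\qquad b=\rho p.$$

By (2.1), the MR GENIUS estimand is $\beta+2\rho/5$. The weight $\omega=(-1,1,-1)$ is a null contrast for $O=A$, with $E(\omega b)=0$ and $E(\omega v)=9/32$. Hence $\mu(\omega)=\beta$ for all $\rho$ and $\gamma$.

### 5.2 Multiple IVs

In (3.2), take $A=\exp(L+Z\eta+V)$ and $Y=\beta A+\exp(S+W)+\varepsilon$, with $V$ and $W$ jointly normal with covariance $\rho$. The genotype now interacts with $(V,W)$ in both equations. Since $E(e^{V+W})=e^\rho E(e^V)E(e^W)$,

$$b=(e^\rho-1)\,p\,(m-\beta p)=(1-e^{-\rho})\,E\{A(Y-\beta A)\mid G\}.$$

The first expression varies with $G$ when $\rho\neq0$, so MR GENIUS is in general biased. The second shows that every weight orthogonal to $A^2$ and $AY$ has $E(\omega b)=0$. Two controls therefore remove the bias in this example, even for a discrete genotype that has no exact null contrast.

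## 6. Discussion

The GENIUS formula needs only a weight orthogonal to the bias function. TSW obtain one by making that function constant. A weight orthogonal to the traits works under their assumptions, and also under unknown scales, gene–confounder interactions and heritable confounders with heterogeneous effects.

The approach has limitations. Assumption 6 concerns latent variables and does not follow from the assumptions of TSW, which is why Theorem 3.1 is stated for the union of the two models. With $O=A$ it is restrictive for a binary exposure, and it generally excludes logistic selection.

A single relevant binary instrument has no nonzero null contrast for $O=A$ or $O=(A,Y)$. Nothing is gained in that case, and Theorem 3.4 shows that nothing can be gained in our model. With a few genotypes and continuous traits, exact null contrasts are exceptional. One then uses finitely many controls, and by (2.1) the bias is at most $\|b-\Pi_Jb\|/\|\omega_J\|$.

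We have not studied finite-sample behavior, weak contrasts, or the estimation of $F$ that (3.1) requires when the effect varies with $S$.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Since $F$ is a function of $G$, we have $E(\omega R_AY\mid F)=E(\omega c\mid F)$ and $E(\omega R_AA\mid F)=E(\omega v\mid F)$. In case (i), (2.2) gives $E\{\omega(c-\beta v)\mid F\}=b\,E(\omega\mid F)=0$, which proves both claims.

Consider case (ii). For any measurable set $C$ and $\omega\in\mathcal N$, Assumption 6 gives $E\{\omega1(S\in C)\mid O\}=0$. Thus $S$ is a function of $F$.

By (5a), $E(\beta_a\mid G)=\tau(S)$, and $E(\beta_u\mid G)$ is a function $\bar\beta_u(S)$. Write $\chi(S)$ for the covariance in (5d) and $\gamma(G)=E(\beta_g\mid G)$. Then

$$m=\tau(S)p+\chi(S)+\gamma(G)+\bar\beta_u(S).$$

Using (5b) and (5c),

$$E\{R_Y-\tau(S)R_A\mid A,G\}=E(\xi\mid A,G),\qquad \xi=\{\beta_a-\tau(S)\}A+\beta_u-\chi(S)-\bar\beta_u(S).$$

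The variable $\xi$ is a function of $(A,U,S)$. For $B\in\mathcal F$ and bounded $k$, apply Assumption 6 to $\omega1_B\in\mathcal N$ to get $E\{\omega1_Bk(A)\xi\}=0$. Therefore

$$E(\omega R_Y\mid A,F)=\tau(S)\,E(\omega R_A\mid A,F).\tag{A.1}$$

Multiplying by $A$ and conditioning on $F$ gives $E(\omega c\mid F)=\tau(S)E(\omega v\mid F)$. Dividing and averaging proves (3.1). If $\tau(S)$ is constant, averaging before dividing gives $\beta=\mu(\omega)$. ∎

### A.2 Proofs of Lemma 3.2 and Theorem 3.3

*Lemma 3.2.* Let $\omega\in\mathcal N$ and $k(X)=E(\omega\mid X)$. Conditional independence gives $E(\omega\mid X,O,A,U,S)=k(X)$. Conditioning on $O$ gives $E\{k(X)\mid O\}=0$, so $k(X)=0$. Hence $E(\omega\mid O,A,U,S)=0$. ∎

*Theorem 3.3, part 1.* Put $M=L+Z\eta$ and $X=(M,S)$. The variables $(A,Y,U,S)$ are functions of $X$ and $(V,W,\varepsilon)$, and the latter is independent of $(G,X)$. This gives the conditional independence in Lemma 3.2.

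Suppose that $E\{k(X)\mid A,Y\}=0$, and write $Y^\circ=Y-\varepsilon$. For all $t_1,t_2$,

$$E\{k(X)e^{i(t_1A+t_2Y^\circ)}\}\,E(e^{it_2\varepsilon})=0.$$

The first factor is continuous and vanishes on a dense set, so it vanishes everywhere. A finite signed measure is determined by its Fourier transform, and so $E\{k(X)\mid A,Y^\circ\}=0$.

A one-to-one Borel map between Borel subsets of Euclidean spaces has a Borel inverse on its image. Hence $E\{k(X)\mid M+V,S+W\}=0$. The same Fourier argument, now applied to $(V,W)$, gives $E\{k(X)e^{it^\top X}\}=0$ for all $t$. Thus $k(X)=0$, and Assumption 6 follows from Lemma 3.2.

Conditions (5a)–(5c) hold with $\beta_g=0$. The covariance in (5d) is zero if $\beta_a$ is constant. If $T_a(x,h)=x+t(h)$, it equals $\operatorname{cov}\{\beta_a(H),V+t(H)\mid S\}$.

*Part 2.* For bounded $k$, both $E\{\omega_1k(X)\}$ and $E\{\omega_0k(X)\}$ equal $E\{k(L^\circ+\eta,S^\circ)\}$. Thus $E(\omega\mid X)=0$, and so $\omega\in\mathcal N$.

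Let $q(x,s)=E\{T_a(x+V,s+W)\}$, which is strictly increasing in $x$ where it is finite. Then $p=q(L,S)$ when $Z=0$, and $p=E\{q(L+\eta,S)\mid G\}$ when $Z=1$. Since $E(\omega A^2)=0$,

$$E(\omega v)=E(\omega_0p^2)-E(\omega_1p^2)=E(\Delta),\qquad\Delta=\operatorname{var}\{q(L^\circ+\eta,S^\circ)\mid L^\circ,S^\circ\}.$$

Because $\eta$ is nondegenerate, $\Delta>0$ almost surely.

Now let $B\in\mathcal F$ and $\pi_B=P(B\mid L,S,Z)$. Since $O\perp G\mid(L,S,Z)$, we have $1_B-\pi_B\in\mathcal N$. Its product with $1_B$ therefore has mean zero, that is, $E\{\pi_B(1-\pi_B)\}=0$. Hence $1_B=j_Z(L,S)$ almost surely, for two indicator functions $j_0$ and $j_1$.

Put $I_1=j_1(L^\circ,S^\circ)$ and $I_0=j_0(L^\circ+\eta,S^\circ)$. Lemma 3.2 applied to $\omega1_B$ gives

$$E\{(I_1-I_0)\,k(L^\circ+\eta,S^\circ)\}=0\qquad\text{for all bounded }k.$$

The choices $k=1$ and $k=j_0$ yield $E(I_1)=E(I_0)=E(I_0I_1)$. So $I_0=I_1$ almost surely. Repeating the variance calculation with $\omega1_B$ gives

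$$E(\omega1_Bv)=E(I_1\Delta),\qquad 2E(I_1)=E\{(\omega_0+\omega_1)1_B\}.$$

If $\omega_0+\omega_1>0$, it follows that $E(\omega1_Bv)>0$ whenever $P(B)>0$. Thus $E(\omega v\mid F)>0$ almost surely.

In the normal example, $I_0=I_1$ says that $j_1(l,s)=j_0(l',s)$ for almost every $(l,l',s)$, so $B$ is determined by $S$. The reverse inclusion was shown in A.1.

*Part 3.* Take $X=M$. Then $G\perp(A,U)\mid X$, and $A$ generates the same $\sigma$-field as $M+V$. The one-dimensional Fourier argument verifies the remaining hypothesis of Lemma 3.2. The proof of part 2 applies unchanged with $S$ constant. ∎

### A.3 Proof of Theorem 3.4

For part 1, multiply (A.1) by $\operatorname{sign}(D_\omega)$, condition on $F$, divide and average. If $\tau(S)$ is constant, average before dividing. The proof of part 2 has three steps.

*Step 1: a set on which every contrast is uninformative.* Let $B_\omega=\{E(|D_\omega|\mid F)>0\}$. Choose a sequence $\omega_j\in\mathcal N$ that maximizes $P(\bigcup_jB_{\omega_j})$. The maximum is attained because countably many sequences can be merged into one. Let $B_j=B_{\omega_j}\setminus\bigcup_{i<j}B_{\omega_i}$ and

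$$\bar\omega=\sum_j2^{-j}\,1_{B_j}\,\omega_j/(1+\|\omega_j\|).$$

Then $\bar\omega\in\mathcal N$ and $B_{\bar\omega}=\bigcup_jB_{\omega_j}$. Since (3.3) fails, the complement $B\in\mathcal F$ of this union has positive probability. By maximality, every $D_\omega$ vanishes on $B$. Together with (2.2), this gives

$$E(\omega\mid A,F)=0,\qquad E(\omega p1_B\mid A,F)=0\qquad\text{for all }\omega\in\mathcal N.\tag{A.2}$$

*Step 2: an enlarged confounder.* Let

$$e=Y-E(Y\mid A,G,U),\qquad\kappa=E(|e|\mid A,G,U),\qquad\sigma=\operatorname{sign}(e)-E\{\operatorname{sign}(e)\mid A,G,U\}.$$

Given $(A,G,U)$, the variable $\sigma$ has mean zero and $e\sigma$ has mean $\kappa\ge\delta$. Let $\lambda(A,G,U)\le1/\delta$ be the density of $P(A\in\cdot\mid G)$ relative to $P(A\in\cdot\mid G,U)$.

Put $\theta=\delta/4$ and $r=-d\,1_B(A-p)/\theta$, where $|d|$ is small enough that $|r|\le1/2$. Adjoin a variable $Q\in\{-1,0,1\}$ with

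$$P(Q=x\mid Y,A,G,U)=\frac{\delta\lambda}2\left[1+x\left\{r+\theta(1-r^2)\frac\sigma\kappa\right\}\right],\qquad x=\pm1.$$

The term in braces lies in $[-1,1]$, and the two probabilities sum to $\delta\lambda\le1$. Let $U'=(U,Q)$ and $S'=(S,1_B)$. The observed law is unchanged.

For $x=\pm1$,

$$P(A\in da,\,Q=x\mid G,U)=\tfrac\delta2\{1+x\,r(a,G)\}\,P(A\in da\mid G).\tag{A.3}$$

Because $E(r\mid G)=0$, this shows that $Q$ is independent of $(G,U)$. Summing over $x$ shows that $|Q|$ is independent of $(A,G)$, with mean $\delta$. Moreover,

$$E(e\mid A,G,U,Q=x)=\frac{x\theta(1-r^2)}{1+xr}=\theta x+d\,1_B(A-p),\qquad x=\pm1,$$

while $E(e\mid A,G,U,Q=0)=0$. Hence (5b) holds for $(U',S')$ with

$$\beta_a'=\beta_a+d|Q|1_B,\qquad\beta_g'=\beta_g-d|Q|1_Bp,\qquad\beta_u'=\beta_u+\theta Q.$$

The two independence properties give (5a), (5c) and (5d). The new average effect is $\beta+d\,\delta\,P(B)$.

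*Step 3: Assumption 6 for the new structure.* Let $\omega\in\mathcal N$. Since $S'$ is a function of $F$, (2.2) gives $E(\omega\mid O,S')=0$.

Let $k$ be bounded, and put $\bar k(a,S')=E\{k(a,U,S')\mid G\}$. By (5a), this depends on $G$ only through $S'$. By (A.3) and (A.2),

$$E\{\omega\,k(A,U,S')1(Q=x)\}=\tfrac\delta2E\{\omega\,\bar k(A,S')(1+xr)\}=0,\qquad x=\pm1.$$

Assumption 6 for the original structure, applied to $\omega1_B$ and $\omega1_{B^c}$, gives $E\{\omega k(A,U,S')\}=0$. Subtraction handles the event $Q=0$. Thus $E(\omega\mid A,U',S')=0$, which proves part 2.

Finally, suppose that $\tau(S)$ is constant and every $D_\omega$ is zero. We may then take $B$ to be the whole space, and the new structure again has a constant conditional average effect. ∎

### A.4 Proof of Lemma 3.5

Let $\mathcal R$ be the closure of $\{E(k\mid G):k\in L^2(O)\}$. Then $\mathcal N=\mathcal R^\perp$, and $\Pi_J$ converges strongly to the projection onto $\mathcal R$. The proof of Theorem 3.1 shows that $E(\omega b)=0$ for all $\omega\in\mathcal N$, so $b\in\mathcal R$. Hence $\Pi_Jb\to b$ and $\omega_J\to\omega^*$. By orthogonality,

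$$E(\omega_Jb)=E\{(\omega_J-\omega^*)(b-\Pi_Jb)\},\qquad E(\omega_Jv)=\|\omega_J\|^2\ge\|\omega^*\|^2.$$

Now apply (2.1) and the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Lemma 4.1

Null contrasts correspond to linear relations $\sum_g\omega(g)P(G=g)P_g=0$. A circuit carries exactly one relation up to scale, and that relation is nonzero at each member. These relations span $\mathcal N$. Indeed, the support of any nonzero relation contains a circuit, and subtracting a multiple of that circuit's relation shrinks the support. It follows that $B\in\mathcal F$ if and only if every circuit lies in $B$ or in its complement. This proves the first claim.

Let $O=A$ and let $B$ be a component. All $D_\omega$ vanish on $B$ if and only if $\omega p1_B\in\mathcal N$ for every $\omega\in\mathcal N$. This holds if $p$ is constant on $B$. Conversely, if it holds, uniqueness of circuit relations makes $p$ constant on every circuit in $B$, and so on $B$.

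Finally, $K+1$ laws on $K$ points are linearly dependent, so they contain a circuit. A circuit has at least two members. If the $K+1$ means are distinct, then $p$ is nonconstant on that circuit. ∎

### A.6 Proof of Lemma 4.2

Assumption 6 gives $E\{\omega f(A,U,S)\mid A\}=0$. By (5c), it follows that $E(\omega Y\mid A)=E(\omega\gamma\mid A)$. The stated condition therefore says that multiplication by $\tilde\gamma-\gamma$ maps $\mathcal N$ into itself.

The bounded functions with this property form an algebra that contains the constants and is closed under bounded pointwise limits. If $u$ belongs to it, then so do polynomials in $u$, continuous functions of $u$, and the indicators $1(u\le t)$. Thus $u$ is $\mathcal F$-measurable. Conversely, a bounded $\mathcal F$-measurable function is a bounded limit of simple ones, each of which has the property. ∎

## Appendix B. Variance estimation

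We first prove Lemma 3.6. Write $\widehat\psi(t)=\widehat\omega\{\widehat R_A(\widehat R_Y-t\widehat R_A)-\widehat k\}$, so that

$$\widehat\beta-\beta=\frac{\mathbb P_n\widehat\psi(\beta)}{\mathbb P_n(\widehat\omega\widehat R_A^2)}.$$

Condition on the training half. Since $b=E(k\mid G)$ and $\omega$ is orthogonal to $\mathcal K$,

$$E\{\widehat\psi(\beta)\}=E\{(\widehat\omega-\omega)E(k-\widehat k\mid G)\}+E[\widehat\omega(\widehat p-p)\{\widehat m-m-\beta(\widehat p-p)\}]=o_p(n^{-1/2}).$$

The same calculation gives $E(\psi)=0$. Boundedness, consistency and the moment conditions give $\|\widehat\psi(\beta)-\psi\|=o_p(1)$. Chebyshev's inequality, applied conditionally to each half, then yields

$$\mathbb P_n\widehat\psi(\beta)=\mathbb P_n\psi+o_p(n^{-1/2}).$$

In the same way, the denominator converges in probability to $E(\omega v)$. The central limit theorem and Slutsky's lemma complete the proof. ∎

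The empirical $L^2$ distance between $\widehat\psi(\widehat\beta)$ and $\psi$ is also $o_p(1)$. The asymptotic variance is therefore consistently estimated by

$$\frac{\mathbb P_n\{\widehat\psi(\widehat\beta)^2\}}{\{\mathbb P_n(\widehat\omega\widehat R_A^2)\}^2}.$$
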